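# Approximation error analysis of shallow ReLU networks on the variable exponent Besov space: the role of Favard length

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks approximate a variable exponent Besov ball faster when the region of least smoothness is small. We ask how much of this gain is available to a network with one hidden layer and unrestricted weights. We determine the exact order of its worst-case $L_2$ error for $2\le p\le\infty$, $0<q\le\infty$, and every log-Hölder smoothness function whose minimum lies in $(0,(d+3)/2)$ and is attained only in the interior. One hidden layer measures the rough region by its Favard length, the probability that a random hyperplane meets it. Two hidden layers attain the same formula with volume in place of Favard length. In particular, for $p=2$, one hidden layer improves on the constant smoothness rate if and only if almost every hyperplane misses the set of least smoothness.

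## 1 Introduction

A common explanation for the success of deep learning is that networks concentrate their resources where the target is rough (Suzuki, 2019). Tsuji and Suzuki (2021) quantified this on the space $B^{s(\cdot)}_{p,q}([0,1]^d)$, whose smoothness depends on the location. They showed that the polynomial order of the approximation error is $N^{-s_0/d}$, where $s_0=\min s$. For the cusp $s(x)=s_0+\beta|x-c|^\alpha$, they showed that deep networks gain a power of $\log N$.

Their competitors were linear estimators, which they interpreted as shallow networks. However, a shallow network that chooses its inner weights is not linear, and it can move its neurons toward the rough region. This raises a question: **does the gain require depth, and which geometric property of $s(\cdot)$ can one hidden layer exploit?**

We answer it for $p\ge2$, the range in which adaptivity is not needed when $s$ is constant. The answer is simplest for $p=q=2$. Let $H$ be a random hyperplane meeting the cube, and let $s(H)$ be the minimum of $s$ on $H$. The worst-case errors with $O(N)$ parameters and one or two hidden layers satisfy

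$$
\mathcal E^{(1)}_N\asymp\Big(\mathbb E_H\,N^{-s(H)/s_0}\Big)^{s_0/d},\qquad
\mathcal E^{(2)}_N\lesssim\Big(\int N^{-s(x)/s_0}\,dx\Big)^{s_0/d}.
$$

Table 1 shows the result for the cusp.

| Method | Error | Reference |
|---|---|---|
| Linear space of dimension $N$, $c$ unknown | $\asymp N^{-s_0/d}$ | Corollary 4.3 |
| One hidden layer, $N$ neurons | $\lesssim N^{-s_0/d}$ | from Petrushev (1998) |
| One hidden layer, $N$ neurons | $\asymp(N/\rho)^{-s_0/d}$ | this work |
| Depth $O(\log N)$, $O(N\log N)$ parameters | $\lesssim(N/\rho^d)^{-s_0/d}(\log\log N)^{s_0/\alpha}$ | Tsuji and Suzuki (2021) |
| Two hidden layers, $N$ parameters | $\lesssim(N/\rho^d)^{-s_0/d}$ | this work |

*Table 1: $L_2$ errors for the cusp with $p=2$. Here $\rho=(\log N)^{-1/\alpha}$ is the radius of the effectively rough region.*

Our contributions are the following.

- We prove matching lower and upper bounds for one hidden layer and general $s(\cdot)$, with no logarithmic gap and no restriction on the weights (Section 3).
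- We separate one hidden layer from two. Localization near a point saves a factor $\rho$ in size with one layer and $\rho^d$ with two. For $p=2$, localization near a curve saves nothing with one layer (Section 4.1).
- We place shallow networks strictly between linear methods and deep networks (Section 4.2).

## 2 Mathematical preparations

### 2.1 Notation

Let $d\ge2$, $\Omega=[0,1]^d$ and $\gamma=(d+3)/2$, and let $B$ be the open unit ball. We write $|E|$ or $\mathrm{vol}(E)$ for measure and $E(t)$ for the closed $t$-neighborhood of $E$. We put $\|f\|_{\dot H^t}=\||\xi|^t\hat f\|_2$. Throughout, $N$ is large and implicit constants do not depend on $N$.

Let $Z=\mathbb S^{d-1}\times\mathbb R$ and $Z_t=\mathbb S^{d-1}\times[-t,t]$. A point $z=(\theta,b)\in Z$ represents the hyperplane $\{\theta\cdot x=b\}$. A function on $Z$ is *even* if it is invariant under $z\mapsto-z$. For compact $E$, put $\pi_\theta E=\{\theta\cdot x:x\in E\}$ and define the Favard length

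$$
\mathrm{Fav}(E)=\frac{\int|\pi_\theta E|\,d\theta}{\int|\pi_\theta\Omega|\,d\theta}.
$$

It is monotone and subadditive. For $E\subset\Omega$, it is the probability that a uniform random hyperplane meeting $\Omega$ meets $E$, and $|E|\lesssim\mathrm{Fav}(E)$.

### 2.2 Variable exponent Besov space

Let $s:\Omega\to\mathbb R$ be log-Hölder continuous, that is, $|s(x)-s(x')|\le c_{\log}/\log(e+1/|x-x'|)$. Fix an integer $r>s_{\max}=\max s$. Following Tsuji and Suzuki (2021), put

$$
\omega^*(f,t)=\sup_{|y|\le t}\|t^{-s(\cdot)}\Delta_y^rf\|_p,\qquad
\|f\|_{B^{s(\cdot)}_{p,q}}=\|f\|_p+\|\omega^*(f,t)\|_{L_q((0,1],dt/t)},
$$

where $\Delta^r_yf(x)=0$ unless $x,x+ry\in\Omega$. Let $U$ be the unit ball, $s_0=\min s$ and $\Gamma=\{s=s_0\}$. We assume throughout that

$$
2\le p\le\infty,\qquad0<q\le\infty,\qquad0<s_0<\gamma,\qquad\Gamma\subset(0,1)^d.
$$

### 2.3 Networks and the Radon transform

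Put $\eta(t)=\max\{t,0\}$ and $\eta_z(x)=\eta(\theta\cdot x-b)$. By homogeneity, the networks with one hidden layer and $N$ neurons form the set

$$
\Sigma^{(1)}_N=\Big\{a_0+\sum_{i=1}^Na_i\eta_{z_i}:a_i\in\mathbb R,\ z_i\in Z\Big\}.
$$

Let $\Sigma_N^{(2)}$ consist of the ReLU networks with two hidden layers and at most $N$ nonzero weights and biases. Define

$$
\mathcal E^{(j)}_N(\mathcal F)=\sup_{f\in\mathcal F}\inf_{g\in\Sigma_N^{(j)}}\|f-g\|_{L_2(\Omega)},\qquad\mathcal E_N^{(j)}=\mathcal E_N^{(j)}(U).
$$

The Radon transform is $Rf(\theta,b)=\int_{\theta\cdot x=b}f$. We use the following facts for $f,h\in C_c^\infty(\mathbb R^d)$ (Helgason, 1999, Chapter I). The Fourier transform of $Rf$ in $b$ is $\sigma\mapsto\hat f(\sigma\theta)$, and

$$
f(x)=c_d\int|\partial_b|^{d-1}Rf(\theta,\theta\cdot x)\,d\theta,\qquad
\langle f,h\rangle=c_d\langle|\partial_b|^{d-1}Rf,Rh\rangle,\qquad
\|f\|_{\dot H^t}=c_d'\||\partial_b|^{t+\frac{d-1}2}Rf\|_2.\tag{2.1}
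$$

Suppose that $W\in C^\infty(Z)$ is even and supported in $Z_t$, and that each moment $\int Wb^j\,db$ is a homogeneous polynomial of degree $j$ in $\theta$. Then $W=R\varphi$ for a smooth $\varphi$ supported in $\{|x|\le t\}$.

**Lemma 2.1.** *Let $W\in C^\infty(Z)$ be even, supported in $Z_{7/8}$, and a polynomial of degree at most $n$ in $\theta$. Suppose that $\int Wb^j\,db=0$ for $j\le n$. Then there is $h_W\in C_c^\infty(B)$ with mean zero such that*

$$
Rh_W=\partial_b^2W,\qquad\langle h_W,\eta_z\rangle=W(z),\qquad\|h_W\|_{\dot H^t}=c'_d\||\partial_b|^{\gamma+t}W\|_2.
$$

*Proof.* For $j>n$, the $j$-th moment is a spherical polynomial of degree at most $n$ and parity $(-1)^j$. Multiplying its terms by powers of $|\theta|^2$ makes it homogeneous of degree $j$. Thus $W=R\varphi$. Take $h_W=\Delta\varphi$, integrate by parts twice in $b$, and use (2.1). ∎

### 2.4 The rate and the choice of scales

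**Definition 2.1.** Put $1/u=1/2-1/p$ and $1/v=(1/2+s_0/d-1/q)_+$. For $\mu\in\{\mathrm{Fav},\mathrm{vol}\}$, let

$$
D_k=2^{-ks_0/d}\inf_{\mu(E)\le2^{-k}}\|N^{-s(\cdot)/d}\|_{L_u(\Omega\setminus E)},\qquad
\Lambda_N(\mu)=\|(D_k)_{k\ge1}\|_{\ell_v},
$$

where $E$ ranges over compact subsets of $\Omega$.

Put $\lambda=\sqrt{\log N}$. On a ball of radius $e^{-\lambda}$ centered in $\Gamma$ we have $s\le s_0+c_{\log}/\lambda$. For $k=\lceil2d\lambda\rceil$, every competing set $E$ misses half of this ball. Hence $\Lambda_N(\mu)\gtrsim N^{-s_0/d}e^{-C_0\lambda}$ for some $C_0$.

We call a quantity *negligible* if it is $O(N^{-s_0/d}e^{-(C_0+1)\lambda}(\log N)^C)$ for some $C$. Fix a large $C_1$ and put $k_N=\lceil C_1\lambda\rceil$. Then $(2^{k_N}N)^{-s_0/d}$ is negligible, and so is $N^{-s(x)/d}$ wherever $s(x)>s_0+C_1/\lambda$.

Fix a cutoff $\chi_0\in C_c^\infty((0,1)^d)$ equal to one near $\Gamma$. Fix $\tau$ with $s_0<\tau<\min\{\gamma,r,2s_0\}$ such that $s>\tau$ on $\Omega\cap\operatorname{supp}(1-\chi_0)$. Let $\ell\asymp N^{-\epsilon_1}$ be a power of two, where

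$$
0<\epsilon_1<\min\Big\{\frac1{7d},\frac{\tau-s_0}{d(d+1)}\Big\}.
$$

*Grid cubes* are the closed dyadic cubes of side $\ell$. A frequency $K$ is *admissible* if $N(\log N)^{-2}\le K^d\le4^{k_N}N$. Such a $K$ has the following properties.

- **(S1)** $\ell\ge K^{-1/6}$, and $K^{-\tau}\ell^{-d-1}$ is negligible.
- **(S2)** $K^{s(x)}\asymp K^{s(x')}$ whenever $|x-x'|\lesssim\ell$.
- **(S3)** $K^{-s(x)}\asymp(N/K^d)^{s_0/d}N^{-s(x)/d}$ where $s(x)\le s_0+C_1/\lambda$. Elsewhere both sides are negligible.

Here (S2) follows from log-Hölder continuity, and the other two follow from $|\log(K^d/N)|\lesssim\lambda$.

## 3 Approximation error of shallow networks

### 3.1 Lower bound of approximation error

We construct a target whose Radon transform is spread over many hyperplanes. We then test it against a function that is almost orthogonal to the given network. The first lemma controls the Besov norm.

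**Lemma 3.1.** *Let $K$ be admissible, let $A\ge0$ be constant on each grid cube, and let $f$ be smooth with $|\nabla^jf|\lesssim K^jA$ for $j=0,r$. Then, for $0<t\le1$,*

$$
\omega^*(f,t)\lesssim\min\{(Kt)^{r-s_{\max}},(Kt)^{-s_0}\}\,\|K^{s(\cdot)}A\|_p.
$$

*Proof.* Let $|y|\le t$. If $t\le1/K$, then $|\Delta^r_yf(x)|\lesssim(Kt)^r\sup_{|x'-x|\le\ell}A(x')$ and $t^{-s}(Kt)^r\le K^s(Kt)^{r-s_{\max}}$. Apply (S2). If $t\ge1/K$, log-Hölder continuity gives

$$
t^{-s(x)}\lesssim t^{-s(x+jy)}\le(Kt)^{-s_0}K^{s(x+jy)}\qquad(0\le j\le r),
$$

and we estimate the terms of $\Delta_y^rf$ separately. ∎

Let $\kappa=\kappa(d)$ be the small constant chosen in Appendix A.2, and put $t_1=\operatorname{dist}(\Gamma,\partial\Omega)$. Fix a generation of closed dyadic cubes of diameter less than $\kappa t_1$. Those that meet $\Gamma$ cover a neighborhood of $\Gamma$. Let $\Omega'$ be one of them.

We use coordinates in which the ball of radius $t_1$ about a point of $\Gamma\cap\Omega'$ is $B$. Thus $\Omega'\subset\kappa B$ and $B\subset\Omega$. This fixed change of coordinates affects only constants.

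Partition $Z_1$ into *cells* $T$ of diameter $O(\ell)$. Each cell is the product of a subset of the sphere of measure $\asymp\ell^{d-1}$ and an interval of length $\asymp\ell$.

**Lemma 3.2.** *Let $K$ be admissible, let $k\ge1$, and suppose that*

$$
D:=\inf_{\mathrm{Fav}(E)\le2^{-k}}\|K^{-s(\cdot)}\|_{L_u(\Omega'\setminus E)}>0.
$$

*There is a smooth $f$ supported in $\Omega'$ with the following properties, uniformly in $K$ and $k$.*

*(a) $\|f\|_2\asymp D$, and the hypothesis of Lemma 3.1 holds with $\|K^{s(\cdot)}A\|_p\le1$.*

*(b) For every $M$, $|\hat f(\xi)|\le C_M(K+|\xi|)^{-M}\|f\|_2$ whenever $\big||\xi|-K\big|\ge K^{3/4}$.*

*(c) If $Y\subset Z_1$ fills at most a fraction $\epsilon$ of each cell, apart from cells of total measure at most $\epsilon2^{-k}$, then $\int_Y|Rf|^2\lesssim\sqrt\epsilon\,\|Rf\|_2^2$.*

For $g=a_0+\sum_{i\le N}a_i\eta_{z_i}$, let $N_T$ be the number of points $\pm z_i$ in $T(2\ell)$. Then $\sum_TN_T\lesssim N$.

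**Lemma 3.3.** *There is a constant $\epsilon_0>0$ with the following property. Let $f$ be a multiple of the function in Lemma 3.2. Suppose that the cells with $N_T\ge\epsilon_0(K\ell)^d$ have total measure at most $\epsilon_02^{-k}$. Then there is $h\in C_c^\infty(B)$ with*

$$
\langle f,h\rangle\gtrsim\|f\|_2^2,\qquad\|h\|_{\dot H^t}\lesssim K^t\|f\|_2\quad(|t|\le\tfrac12),\qquad|\langle g,h\rangle|\le N^{-1}\|f\|_2\|g\|_{L_2(B)}.
$$

These two lemmas are proved in Appendices A.1 and A.2.

**Theorem 3.1.** $\mathcal E_N^{(1)}\gtrsim\Lambda_N(\mathrm{Fav})$.

*Proof.* **Choice of frequencies.** Define $D_k'$ like $D_k$, with the norm taken on $\Omega'\setminus E$. If there are at most $2^{k_1}$ cubes $\Omega'$, subadditivity gives $D_k\lesssim\sum_{\Omega'}D'_{k+k_1}$ up to a negligible term. So for one of the cubes,

$$
\|(D'_k)_{k\le k_N}\|_{\ell_v}\gtrsim\Lambda_N(\mathrm{Fav}).
$$

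Suppose that $v<\infty$. Call $k\le k_N$ a *peak* if $(D'_k)^v\ge2^{-|k-j|/2}(D'_j)^v$ for all $j\le k_N$. For each $j$, a maximizer $k$ of $2^{-|k-j|/2}(D_k')^v$ is a peak, and it satisfies $(D'_j)^v\le2^{-|k-j|/2}(D_k')^v$. Hence the peaks carry a fixed fraction of $\sum_{k\le k_N}(D'_k)^v$.

Discard the peaks that carry less than a fraction $(\log N)^{-2}$ of this sum. Among the others, keep the heaviest residue class $\mathcal K$ modulo a large constant $k_0$. Put

$$
\Lambda'=\|(D_k')_{k\in\mathcal K}\|_{\ell_v},\qquad w_k=(D'_k/\Lambda')^v.
$$

If $v=\infty$, let $\mathcal K$ consist of one maximizer of $D'_k$, and put $\Lambda'=D_k'$ and $w_k=1$.

In both cases $\Lambda'\gtrsim\Lambda_N(\mathrm{Fav})$, $\sum w_k=1$ and $w_k\ge(\log N)^{-2}$. For a large constant $C_*$, define $K_k^d=C_*2^kw_kN$. These frequencies are admissible, and $K_{k'}^d\ge2^{(k'-k)/2}K_k^d$ for $k<k'$ in $\mathcal K$.

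**The target.** By (S3), Lemma 3.2 applied to $(K_k,k)$ gives a function of $L_2$ norm $\gtrsim(C_*w_k)^{-s_0/d}D_k'$. Let $f_k$ be its multiple with $\|f_k\|_2=\Lambda'w_k^{1/2}$. The scaling factor is

$$
O(w_k^{1/2+s_0/d-1/v})=O(w_k^{1/q}).
$$

Put $f=\sum_{k\in\mathcal K}f_k$. Since the $K_k$ grow geometrically, Lemma 3.1 and the discrete convolution inequality in $\ell_q$ give $\|f\|_{B^{s(\cdot)}_{p,q}}\lesssim1$, with a constant depending on $C_*$.

**Counting neurons.** Let $g\in\Sigma_N^{(1)}$. We may assume $\|g\|_2\le2\|f\|_2$, since otherwise $0$ is a better approximant. Let $\mathcal C_k$ be the union of the cells with $N_T\ge\epsilon_0(K_k\ell)^d$. Summing a geometric series for each cell gives

$$
\sum_{k\in\mathcal K}K_k^d|\mathcal C_k|\lesssim\sum_T\ \sum_{k:\,\epsilon_0(K_k\ell)^d\le N_T}(K_k\ell)^d\lesssim\sum_TN_T\lesssim N,
$$

with constants independent of $C_*$. Call $k$ *good* if $|\mathcal C_k|\le\epsilon_02^{-k}$. Every other index contributes at least $\epsilon_0C_*w_kN$ to the left side. For large $C_*$, we therefore have $\sum_{\rm good}w_k\ge1/2$.

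**Testing.** For good $k$, take $h_k$ from Lemma 3.3, and put $h=\sum_{\rm good}h_k$. By (b), $\|f_k\|_{\dot H^{\pm1/2}}\lesssim K_k^{\pm1/2}\|f_k\|_2$. By duality of $\dot H^{\pm1/2}$, the inner product of $f_k$ or $h_k$ with $f_{k'}$ or $h_{k'}$ is

$$
O\big(2^{-|k-k'|/(4d)}\|f_k\|_2\|f_{k'}\|_2\big).
$$

For large $k_0$, it follows that $\langle f,h\rangle\gtrsim\Lambda'^2$ and $\|f\|_2+\|h\|_2\lesssim\Lambda'$. Moreover, $|\langle g,h\rangle|\lesssim k_NN^{-1}\Lambda'^2$. Thus

$$
\|f-g\|_2\ge\frac{\langle f-g,h\rangle}{\|h\|_2}\gtrsim\Lambda'.\qquad∎
$$

### 3.2 Upper bound of approximation error

We divide $\Omega$ into regions, smooth $f$ at a different frequency on each, and discretize the Radon inversion formula.

Let $(\chi_Q)$ be a smooth partition of unity indexed by the grid cubes, with $\operatorname{supp}\chi_Q\subset Q(\ell)$ and $|\nabla^j\chi_Q|\lesssim\ell^{-j}$. For a union $G\subset\Omega$ of grid cubes, put $\chi_G=\chi_0\sum_{Q\subset G}\chi_Q$. For $f\in U$, put

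$$
\bar\omega(K)=\sum_{i\ge0,\ 2^{i+1}\le K}2^{-i(\gamma-\tau)}\omega^*(f,2^i/K).
$$

We have $\omega^*(f,t)\lesssim\omega^*(f,t')$ for $t\le t'\le2t$. Hence the sequence $\bar\omega_j=\bar\omega((2^jN)^{1/d})$, $j\in\mathbb Z$, is bounded in $\ell_q$.

**Lemma 3.4.** *Let $f\in U$. For admissible $K$, there is a smooth $g$ supported in $G(2\ell)$ with $\|g\|_2\lesssim1$ and*

$$
\|\chi_Gf-g\|_2+K^{-\gamma}\|g\|_{\dot H^\gamma}\lesssim\bar\omega(K)\|K^{-s(\cdot)}\|_{L_u(G)}+(K\ell)^{-\tau}.
$$

*There is also $g_0\in C_c^\infty(\mathbb R^d)$ with*

$$
\|(1-\chi_0)f-g_0\|_{L_2(\Omega)}+N^{-\gamma/d}\|g_0\|_{\dot H^\gamma}\lesssim N^{-\tau/d}.
$$

Put $t_0=2\sqrt d$. For $g\in C_c^\infty$, (2.1) and Taylor's formula in $b$ give, on $t_0B$,

$$
g=\text{affine function}+\int_{Z_{t_0}}F_g(z)\eta_z\,dz,\qquad F_g=-c_d|\partial_b|^{d+1}Rg,\qquad\|F_g\|_2\asymp\|g\|_{\dot H^\gamma}.\tag{3.1}
$$

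**Lemma 3.5.** *Let $K\ge1$, and let $F\in L_2(Z)$ vanish outside $Y\subset Z_{t_0}$. There is a random network with one hidden layer and $O(K^d|Y(1/K)|)$ neurons whose mean is $\int F\eta_z\,dz$ and whose variance in $L_2(t_0B)$ is $O(K^{-2\gamma}\|F\|_2^2)$.*

These two lemmas are proved in Appendices A.3 and A.4.

**Theorem 3.2.** $\mathcal E_N^{(1)}\lesssim\Lambda_N(\mathrm{Fav})$ *and* $\mathcal E_N^{(2)}\lesssim\Lambda_N(\mathrm{vol})$.

*Proof.* Let $\mu$ be Fav or vol, put $\Lambda=\Lambda_N(\mu)$, and let $f\in U$. Replacing $N$ by a constant multiple changes $\Lambda$ by a bounded factor, so networks of size $O(N)$ suffice.

**Regions.** Put $E_0=\Omega$. For $1\le k\le k_N$, choose $E_k$ attaining $D_k$ up to a negligible error, with $E_{k_N}=\emptyset$. Let $G_k$ be the union of the grid cubes $Q\subset\Omega$ for which $k$ is the first index with $|Q\cap E_k|<|Q|/2$. Then

$$
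2^{-ks_0/d}\|N^{-s(\cdot)/d}\|_{L_u(G_k)}\lesssim D_k+\text{negligible},\qquad\mu(G_k(4\ell))\lesssim2^{-k}.\tag{3.2}
$$

The first bound follows from (S2). For the second, $E_{k-1}$ covers half of each cube $Q\subset G_k$, which settles the case of volume. It also gives $|\pi_\theta(E_{k-1}\cap Q)|\gtrsim\ell$ for every $\theta$. So the Hardy–Littlewood maximal function of $\mathbf 1_{\pi_\theta E_{k-1}}$ is bounded below on $\pi_\theta G_k(4\ell)$. The weak type inequality settles the case of Fav.

**Frequencies.** We use $q$ only through $\|(\bar\omega_j)\|_{\ell_q}\lesssim1$. By increasing $q$ if necessary, we may assume $1/q+1/v=1/2+s_0/d$. Put

$$
w'_j=\sum_i2^{-|i-j|/2}\bar\omega_i^{\,q},\qquad w''_k=\frac1{\log N}+\sum_i2^{-|i-k|/2}(D_i/\Lambda)^v,
$$

omitting a sum when its exponent is infinite. Let $j(k)$ be the least integer $j$ with $2^{j-k}\ge w'_j+w''_k$, and put $w_k=2^{j(k)-k}$.

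Both sequences change by a factor at most $\sqrt2$ per step, so minimality gives $w_k\asymp w'_{j(k)}+w''_k$. If $j(k)=j(k')$, this implies $2^{|k-k'|}\lesssim2^{|k-k'|/2}$. Thus $k\mapsto j(k)$ has bounded multiplicity, and $\sum_{k\le k_N}w_k\lesssim1$.

The frequencies defined by $K_k^d=2^kw_kN$ are admissible, and

$$
\sum_kK_k^d\,\mu(G_k(4\ell))\lesssim N.\tag{3.3}
$$

Apply Lemma 3.4 to $(G_k,K_k)$ to obtain $g_k$. By (S1), (S3) and (3.2), up to negligible terms,

$$
\delta_k:=\|\chi_{G_k}f-g_k\|_2+K_k^{-\gamma}\|g_k\|_{\dot H^\gamma}\lesssim\bar\omega_{j(k)}w_k^{-s_0/d}D_k\lesssim\Lambda w_k^{1/q-s_0/d+1/v}=\Lambda w_k^{1/2}.
$$

The sets $G_k(2\ell)$ have bounded overlap. Hence $\|\chi_0f-\sum_{k\ge1}g_k\|_2^2\lesssim\sum\delta_k^2\lesssim\Lambda^2$. By (3.1) and Lemma 3.5, $g_0$ is approximated with negligible error by $O(N)$ neurons. It remains to approximate $\sum_{k\ge1}g_k$.

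**One hidden layer.** Let $Y_k\subset Z_{t_0}$ be the set of hyperplanes meeting $G_k(3\ell)$. Then $|Y_k(1/K_k)|\lesssim\mathrm{Fav}(G_k(4\ell))$. Apply Lemma 3.5 independently to each $F_{g_k}\mathbf 1_{Y_k}$ with frequency $K_k$. By (3.3) this uses $O(N)$ neurons, and the total variance is $O(\sum\delta_k^2)$.

Away from the origin, the kernel of $|\partial_b|^{d+1}$ is a multiple of $|b|^{-d-2}$. Outside $Y_k$, the point $b$ is at distance at least $\ell$ from $\operatorname{supp}Rg_k(\theta,\cdot)$. Young's inequality gives

$$
\|F_{g_k}\mathbf 1_{Y_k^c}\|_2\lesssim\ell^{-d-1}\|Rg_k\|_2\lesssim\ell^{-d-1}.
$$

Apply Lemma 3.5 with $K=N^{1/d}$ to the sum of these remainders on $Z_{t_0}$. The error is negligible by (S1). The affine terms together need two neurons.

**Two hidden layers.** Write $g_k=\sum_Q\chi_Qg_k$, with $O(|G_k|\ell^{-d})$ nonzero terms. Let $3Q$ be the concentric triple of $Q$. After rescaling $Q$ to unit size, (3.1) and Lemma 3.5 give a shallow network $g_{k,Q}$ with $O((K_k\ell)^d)$ neurons and

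$$
\|\chi_Qg_k-g_{k,Q}\|_{L_2(3Q)}\lesssim K_k^{-\gamma}\|\chi_Qg_k\|_{\dot H^\gamma}.
$$

The Leibniz rule and interpolation give

$$
\sum_Q\|\chi_Qg_k\|_{\dot H^\gamma}^2\lesssim\|g_k\|_{\dot H^\gamma}^2+\ell^{-2\gamma}\|g_k\|_2^2.
$$

By bounded overlap, $\sum_{k,Q}g_{k,Q}\mathbf 1_{3Q}$ is therefore within $O(\Lambda)$ of $\sum_{k\ge1}g_k$.

The $\ell_1$ distance $d_Q$ to $3Q$ is a sum of $2d$ neurons. As $M\to\infty$,

$$
\eta(g_{k,Q}-Md_Q)-\eta(-g_{k,Q}-Md_Q)\to g_{k,Q}\mathbf 1_{3Q}\quad\text{in }L_2(\Omega).
$$

The network for $g_0$ passes through the second layer by $t=\eta(t)-\eta(-t)$. Each neuron of the first layer feeds two neurons of the second, so (3.3) bounds the number of parameters by $O(N)$. ∎

## 4 Comparison with deep networks and linear methods

### 4.1 Superiority of two hidden layers

**Corollary 4.1.** *Let $p=2$. In terms of Lorentz norms,*

$$
\mathcal E^{(1)}_N\asymp\|N^{-s(H)/d}\|_{L_{d/s_0,v}(\mathbb P_H)},\qquad\mathcal E^{(2)}_N\lesssim\|N^{-s(\cdot)/d}\|_{L_{d/s_0,v}(\Omega)}.
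$$

*Moreover, $\mathcal E_N^{(1)}=o(N^{-s_0/d})$ if and only if $\mathrm{Fav}(\Gamma)=0$, whereas $\mathcal E_N^{(2)}=o(N^{-s_0/d})$ whenever $|\Gamma|=0$.*

*Proof.* Here $u=\infty$, so it suffices to use sublevel sets of $s$ in Definition 2.1. Since $\mathbb P(s(H)\le t)=\mathrm{Fav}\{s\le t\}$, the infimum is the decreasing rearrangement of $N^{-s(H)/d}$ at $2^{-k}$. This gives the first formula, and the second is analogous.

If $2^{-k}<\mu(\Gamma)$, then $D_k=(2^kN)^{-s_0/d}$. If $\mu(\Gamma)=0$, then $\mu\{s\le t\}\to0$ as $t\downarrow s_0$, by compactness. In that case each $N^{s_0/d}D_k$ tends to zero and is dominated by $2^{-ks_0/d}$. ∎

For $q=2$ we have $v=d/s_0$, which gives the formulas in the introduction.

**Remark 4.1.** By the Besicovitch–Federer theorem, a compact set of finite length has zero Favard length exactly when it is purely $1$-unrectifiable (Mattila, 1995, Theorem 18.1). Thus, for $p=2$ and $\Gamma$ of finite length, one hidden layer benefits from variable smoothness if and only if $\Gamma$ is purely unrectifiable.

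**Corollary 4.2.** *Let $s(x)=s_0+\beta\operatorname{dist}(x,\Gamma)^\alpha$ with $\alpha,\beta>0$, and put $\rho=(\log N)^{-1/\alpha}$.*

*(i) If $p=2$, then for every nonempty compact $\Gamma\subset(0,1)^d$,*

$$
\mathcal E_N^{(1)}\asymp\Big(\frac{\mathrm{Fav}(\Gamma(\rho))}N\Big)^{s_0/d},\qquad\mathcal E_N^{(2)}\lesssim\Big(\frac{|\Gamma(\rho)|}N\Big)^{s_0/d}.
$$

*(ii) If $\Gamma$ is a compact $C^1$ submanifold of dimension $j<d$, then for all $p\ge2$,*

$$
\mathcal E_N^{(1)}\asymp\rho^{(d-j)/u}\Big(\frac{\rho^{(1-j)_+}}N\Big)^{s_0/d},\qquad\mathcal E_N^{(2)}\lesssim\rho^{(d-j)/u}\Big(\frac{\rho^{d-j}}N\Big)^{s_0/d}.
$$

*Proof.* A covering argument, applied in each projection for Fav, gives $\mu(\Gamma(t\rho))\le Ct^d\mu(\Gamma(\rho))$ for $t\ge1$. Also,

$$
N^{-(s(x)-s_0)/d}=\exp\big(-\tfrac\beta d(\operatorname{dist}(x,\Gamma)/\rho)^\alpha\big).
$$

The $L_u$ norm of this function is $O(|\Gamma(\rho)|^{1/u})$ on $\Omega$, and $O(e^{-ct^\alpha}|\Gamma(\rho)|^{1/u})$ outside $\Gamma(t\rho)$. In Definition 2.1, take $E=\Omega\cap\Gamma(t\rho)$ if $2^{-k}=Ct^d\mu(\Gamma(\rho))$ with $t\ge1$, and $E=\emptyset$ otherwise. Summing over $k$ gives

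$$
\Lambda_N(\mu)\lesssim|\Gamma(\rho)|^{1/u}\big(\mu(\Gamma(\rho))/N\big)^{s_0/d}.
$$

This proves all the upper bounds.

For the lower bounds, take $2^{-k}$ comparable to a small multiple of $\mathrm{Fav}(\Gamma(\rho))$. No competing $E$ contains $\Gamma(\rho)$, which proves (i). For (ii), it suffices to find $X\subset\Gamma(\rho)$ with $|X|\asymp\rho^{d-j}$ such that every competing $E$ misses half of $X$.

If $j=0$, take a ball of radius $\rho$, for which $|X\cap E|\lesssim\rho^{d-1}\mathrm{Fav}(E)$. If $j\ge1$, take $X=\Psi([0,\epsilon]^j\times[0,\epsilon\rho]^{d-j})$, where $\Psi$ is a chart straightening $\Gamma$ and $\epsilon$ is a small constant. For $\theta$ in a fixed cap, $\partial_1(\theta\cdot\Psi)\gtrsim1$. Fubini's theorem gives $|X\cap E|\lesssim\rho^{d-j}|\pi_\theta E|$ for these $\theta$, and hence $|X\cap E|\lesssim\rho^{d-j}\mathrm{Fav}(E)$. ∎

By (i), finding the shallow rate for a planar Cantor set is equivalent to solving its Buffon needle problem (Peres and Solomyak, 2002).

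**Remark 4.2.** The separation can exceed every power of $\log N$, and $q$ can affect the rate. Take $p=2$ and $s(x)=s_0+\beta/\log(e+1/|x-c|)$. For Fav,

$$
D_k\asymp N^{-s_0/d}\exp\Big(-\frac1d\Big(s_0y_k+\frac{\beta\log N}{y_k}\Big)\Big),\qquad y_k=k\log2+O(1).
$$

The maximum has width $(\log N)^{1/4}$ in $k$, so Laplace's method gives

$$
\mathcal E_N^{(1)}\asymp N^{-s_0/d}\exp\Big(-\frac2d\sqrt{s_0\beta\log N}\Big)(\log N)^{1/(4v)}.
$$

The bound for two hidden layers is the same expression with $d\beta$ in place of $\beta$.

**Remark 4.3 (estimation).** In regression with uniform design, every estimator with values in $\Sigma_N^{(1)}$ has worst-case squared error $\gtrsim\Lambda_N(\mathrm{Fav})^2$, whatever the sample size. This persists for uniformly bounded targets, because $A\lesssim K^{-s_0}\ell^{-d/2}$ in Lemma 3.2.

For the cusp with $p=2$, Theorem 4.2 of Tsuji and Suzuki (2021) gives a deep estimator with $O(N\log N)$ parameters and risk $O(N^{-2s_0/d}(\log N/\log\log N)^{-2s_0/\alpha})$, where $N$ is chosen from the sample size. If $\alpha<d-1$, Corollary 4.2 shows that no estimator with one hidden layer and that many parameters attains this rate.

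### 4.2 Superiority to linear approximation

As in Tsuji and Suzuki (2021), we now let the location of the cusp be unknown. Let $\mathcal G$ be the union of the unit balls for $s(x)=s_0+\beta|x-c|^\alpha$ over $c\in[1/4,3/4]^d$, with a common $r$. Let $d_N(\mathcal G)$ be its Kolmogorov width in $L_2(\Omega)$.

**Corollary 4.3.** *With $\rho=(\log N)^{-1/\alpha}$,*

$$
d_N(\mathcal G)\asymp\rho^{d/u}N^{-s_0/d},\qquad\mathcal E_N^{(1)}(\mathcal G)\asymp\rho^{d/u}(N/\rho)^{-s_0/d},\qquad\mathcal E_N^{(2)}(\mathcal G)\lesssim\rho^{d/u}(N/\rho^d)^{-s_0/d}.
$$

*Proof.* The same $\chi_0$, $\tau$ and $c_{\log}$ serve for all $c$, so Corollary 4.2 gives the last two statements.

For $f\in\mathcal G$ and $|y|\le t\asymp N^{-1/d}$, Hölder's inequality gives $\|\Delta_y^rf\|_2\lesssim\|t^{s(\cdot)}\|_u\lesssim\rho^{d/u}N^{-s_0/d}$. Piecewise polynomials of degree less than $r$ on a grid of side $t$ have error $O(\sup_{|y|\le t}\|\Delta_y^rf\|_2)$ (DeVore and Popov, 1988). This bounds $d_N$ from above.

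For the lower bound, divide $[1/4,3/4]^d$ into dyadic blocks of side $\asymp\rho$. Divide these into dyadic cubes of side $\asymp N^{-1/d}$, at least $2N$ in total. Place a translate of one smooth bump in each small cube, and combine the bumps in each block using the rows of a Hadamard matrix.

Apply Lemma 3.1 with $c$ the center of the block. After scaling, we obtain at least $2N$ orthogonal elements of $\mathcal G$ with a common norm $\asymp\rho^{d/u}N^{-s_0/d}$. A projection of rank $N$ has trace $N$, so it loses at least half the squared norm of one of them. ∎

## Related work

For constant smoothness, the rate $N^{-s/d}$ for one hidden layer is due to Petrushev (1998), with extensions by Yang and Zhou (2025) and Mao, Siegel and Xu (2024). The last paper also records the lower bound $(N\log N)^{-s/d}$ obtained from pseudo-dimension. Such a loss is as large as the effect studied here. Moreover, counting parameters does not distinguish Favard length from volume.

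Chui, Li and Mhaskar (1994, 1996) showed that one hidden layer cannot provide spline-like localized approximation, while two hidden layers can. Our results give the exact price of this limitation on variable exponent spaces. Other depth separations concern growing dimension (Eldan and Shamir, 2016) or norm constraints (arXiv:2612.20642).

The lower bound closest to ours in method is that of Wang (2026). It counts neurons in cells of the direction–bias space for critical Besov classes of constant smoothness, under an $\ell_1$ bound on the weights and with a logarithmic loss. An exponent analogous to $1/v$ appears in its upper bounds. Lemmas A.1 and A.2 are what allow us to avoid both the loss and the weight bound.

Several ingredients are borrowed. Representation (3.1) is standard (Ongie et al., 2020). Lemma 3.5 is a form of the stratified sampling of Makovoz (1996) and Siegel and Xu (2024). Oskolkov (1997) related ridge approximation to quadrature, and fooling a quadrature formula with the square of a bounded polynomial is an idea of Temlyakov (1990). The filter in Appendix A.2 is of the maximally flat type used by Daubechies (1988).

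## Conclusion

One hidden layer adapts to variable smoothness only through the hyperplanes that meet the rough region, and its error is exactly of order $\Lambda_N(\mathrm{Fav})$. A second hidden layer attains $\Lambda_N(\mathrm{vol})$. We have not treated $p<2$, $s_0\ge(d+3)/2$, or minima on the boundary. We claim no matching lower bound for two hidden layers, since deeper networks can gain logarithmic factors by encoding information in their weights (see Nagler, 2026).

## Appendix A Proofs

### A.1 Proof of Lemma 3.2

**Distributing the energy.** Call a grid cube $Q\subset\Omega'$ and a cell $T$ *incident* if some hyperplane in $T$ meets $Q$. For numbers $e_{Q,T}\ge0$ indexed by incident pairs, put

$$
e_Q=\sum_Te_{Q,T},\qquad A_Q=(e_Q\ell^{-d})^{1/2},\qquad A=\sum_QA_Q\mathbf 1_Q.
$$

Let $e_*=cD^2$, where $c$ is a small constant. For a large constant $C$, impose

$$
\|K^{2s(\cdot)}A^2\|_{p/2}\le1,\qquad\sum_Qe_{Q,T}\le C2^k\ell^de_*\quad\text{for every }T.\tag{A.1}
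$$

These constraints define a compact convex set, since $p\ge2$. We claim that the maximum of $\sum_Qe_Q$ on it is at least $e_*$.

Suppose not, and let $e$ be a maximizer. Fewer than $2^{-k}\ell^{-d}/C$ cells are saturated, meaning that their constraint is an equality. Let $E$ be the union of the cubes all of whose incident cells are saturated. Every hyperplane meeting $E$ lies in a saturated cell, so $\mathrm{Fav}(E)\le2^{-k}$.

By (S2) and the equality case of Hölder's inequality, the remaining cubes support a piecewise constant $A'$ with $\|K^{s(\cdot)}A'\|_p\le1$ and $\|A'\|_2^2\ge cD^2$. Assign the energy $\int_QA'^2$ of each such cube to an unsaturated incident cell, obtaining $e'$. For small $t>0$, the point $(1-t)e+te'$ satisfies (A.1) and has a larger total. This contradiction proves the claim. Scaling down, we may assume $\sum_Qe_Q=e_*$.

**Wave packets.** Divide each $Q$ with $e_Q>0$ into cubes $I$ of side $\delta\asymp K^{-2/3}$, with centers $x_I$. Independently for each $I\subset Q$, choose a cell $T$ with probability $e_{Q,T}/e_Q$, a direction $\vartheta_I$ uniformly in the spherical factor of $T$, and a random sign. Fix a nonzero real $\chi\in C_c^\infty(\frac12B)$, and put

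$$
\psi_I(x)=\chi\Big(\frac{x-x_I}\delta\Big)\cos\big(K\vartheta_I\cdot(x-x_I)\big),\qquad f=\sum_Q\sum_{I\subset Q}\pm A_Q\psi_I.
$$

The supports are disjoint and $\|\psi_I\|_2^2\asymp\delta^d$, so (a) holds for every realization. So does (b), because

$$
|\hat f(\xi)|\le C_M\|A\|_1\big(1+\delta\big||\xi|-K\big|\big)^{-M}
$$

and $\delta\big||\xi|-K\big|\gtrsim(K+|\xi|)^{1/12}$ in the stated range. By (b), $\|Rf\|_2^2\asymp K^{1-d}e_*$.

**The Radon transform.** Integration by parts along the hyperplane gives

$$
|R\psi_I(\theta,b)|\le C_M\delta^{d-1}\sum_\pm(1+K\delta|\theta\mp\vartheta_I|)^{-M}\,\mathbf 1\{|b-\theta\cdot x_I|\le\delta\}.\tag{A.2}
$$

Put $X_I=(K^{1-d}e_*)^{-1/2}A_QR\psi_I$. Choose a point $z_T=(\theta_T,b_T)$ in each cell, and define

$$
V(z)=1+\frac{\ell^{-d}}{e_*}\sum_{Q,T}e_{Q,T}\sum_\pm(1+|z\mp z_T|/\ell)^{-d-1}.
$$

Then $\int_{Z_1}V\lesssim1$, and $V\lesssim2^k$ by (A.1). On each cell, $V$ varies by a bounded factor.

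Fix $z=(\theta,b)$ and an incident pair $(Q,T)$. Only $O((\ell/\delta)^{d-1})$ cubes $I\subset Q$ contribute to (A.2). If any does, incidence gives $|b\mp b_T|\lesssim\ell+|\theta\mp\theta_T|$. Since $K\delta\ell\ge1$, the average of $(1+K\delta|\theta\mp\vartheta|)^{-2d-2}$ over the spherical factor of $T$ is

$$
O\big((K\delta\ell)^{1-d}(1+|\theta\mp\theta_T|/\ell)^{-d-1}\big).
$$

As $K^{d-1}(\ell/\delta)^{d-1}\delta^{2d-2}(K\delta\ell)^{1-d}=1$, we obtain $\sum_I\mathbb EX_I(z)^2\lesssim V(z)$.

Integrating the fourth power of (A.2) and using (S1), we also obtain

$$
\sum_I\int X_I^4\lesssim\ell^{-d}(K\delta^2)^{d-1}\sum_Q(e_Q/e_*)^2\lesssim1.
$$

For $X=\sum_I\pm X_I$, independence gives $\mathbb EX^4\le3(\sum\mathbb EX_I^2)^2+\sum\mathbb EX_I^4$. Since $V\ge1$, some realization satisfies $\int X^4/V\lesssim1$. For this realization and every $Y$ as in (c), the Cauchy–Schwarz inequality gives

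$$
\int_YX^2\lesssim\Big(\int_YV\Big)^{1/2}\lesssim\Big(\epsilon\int_{Z_1}V+\epsilon2^{-k}\sup V\Big)^{1/2}\lesssim\sqrt\epsilon.\qquad∎
$$

### A.2 Proof of Lemma 3.3

Put $M=2d+4$ and $L=\lfloor K/100\rfloor$. We first prove two lemmas. The first shows that arbitrarily large outer weights have only a polynomial effect on smooth functions of the hyperplanes.

**Lemma A.1.** *Let $g=a_0+\sum_{i\le N}a_i\eta_{z_i}$, and let $\psi\in C^\infty(Z)$ be even and supported in $Z_{1/2}$. Then*

$$
\Big|\sum_{i=1}^Na_i\psi(z_i)\Big|\lesssim N^M\|\psi\|_{C^M}\|g\|_{L_2(B)}.
$$

*Proof.* Write $z_i=(\theta_i,b_i)$. Choose $b_*\in[1/2,3/4]$ at distance at least $\epsilon=1/(16N)$ from every $|b_i|$, and put $I_*=[-b_*,b_*]$.

For $n=1,2,4,\dots$, let $\nu_n$ be the Gauss quadrature measure for $I_*$ with $n+1$ nodes. There are at most $2N(n+1)$ differences between a number $\pm b_i$ and a node. They miss an open subinterval of $(-\epsilon,\epsilon)$ of length $\asymp1/(N^2n)$. Let $\varphi_n$ be a standard bump of integral one supported in it, and let $\Psi_n$ be the even part of

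$$
\varphi_n*(\mathbf 1_{I_*}\,db-\nu_n).
$$

Then $\Psi_n$ is supported in $[-7/8,7/8]$, its moments up to order $2n$ vanish, and

$$
\Psi_n(b_i)=\mathbf 1_{I_*}(b_i),\qquad\|\Psi_n^{(j)}\|_\infty\lesssim(N^2n)^{j+1}.
$$

Extend $\psi$ to $\mathbb R^{d+1}$ and apply Jackson's theorem. On $Z_2$ we obtain $\psi=\sum_n\psi_n$, where $\psi_n$ is an even polynomial of degree at most $n$ and $\|\psi_n\|_{L_\infty(Z_2)}\lesssim n^{-M}\|\psi\|_{C^M}$.

Each $W_n=\psi_n\Psi_n$ satisfies the hypotheses of Lemma 2.1. By that lemma, the bound $\gamma\le d+1$ and Bernstein's inequality,

$$
\Big|\sum_{i\ge1}a_iW_n(z_i)\Big|=|\langle g,h_{W_n}\rangle|\lesssim(N^2n)^{d+2}n^{-M}\|\psi\|_{C^M}\|g\|_{L_2(B)}.
$$

Sum over $n$, and note that $\sum_nW_n(z_i)=\psi(z_i)$. ∎

The second lemma gives a polynomial that almost vanishes at all neurons and is large on most of each cell with few neurons nearby.

**Lemma A.2.** *There are $c_0=c_0(d)\in(0,1)$ and an even polynomial $m$ on $\mathbb R^{d+1}$ of degree at most $L$ such that:*

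*(i) $0\le m\le1$ on $Z_2$;*

*(ii) $|T\cap\{m<c_0\}|\lesssim N_TK^{-d}$ for every cell $T$;*

*(iii) there is an even $\tilde m\in C^\infty(Z_1)$ with $\|\tilde m\|_{C^M}\le N^{-3M}$ and $\tilde m(z_i)=m(z_i)$ for all $z_i\in Z_1$.*

*Proof.* Let $J=J(d)$ be a large integer. Choose an odd $n\asymp K$ with $4Jn\le L$, and put

$$
P(y)=\Big(\frac{\sin(n\arcsin(y/6))}{ny/6}\Big)^{2J}.
$$

This is an even polynomial of degree less than $2Jn$. On $[-6,6]$ it satisfies $0\le P(y)\le\min\{1,(6/(n|y|))^{2J}\}$. For some $c>0$, we have $P(y)\ge1/2$ when $|y|\le c/n$.

Take a maximal $c/n$-separated subset of $Z_1$. Split it into $O(1)$ classes, each $C/n$-separated. Choose $C$ so large that, whenever $z$ is within $c/n$ of one point of a class, the sum of $P(|z-\zeta|)$ over the other points $\zeta$ of that class is at most $1/4$.

Fix a cell $T$ and a class. Consider the polynomials

$$
\Pi(z)=\sum_\zeta x_\zeta P(|z-\zeta|),\qquad|x_\zeta|\le1,
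$$

where $\zeta$ runs over the points of the class in $T(c/n)$. Require $\Pi$ to vanish at the $N_T$ points $\pm z_i\in T(2\ell)$. This defines a nonempty polytope of coefficients. Choose a vertex. All but at most $N_T$ of its coordinates equal $\pm1$, and $|\Pi|\ge1/4$ within $c/n$ of the corresponding points $\zeta$.

Let $m_T$ be the sum of $\Pi^2$ over the classes. Then $m_T\ge1/16$ on $T$ outside $O(N_T)$ balls of radius $c/n$. Each $\zeta$ is used by $O(1)$ cells, so on $Z_2$,

$$
\sum_Tm_T(z)\lesssim\Big(\sum_\zeta P(|z-\zeta|)\Big)^2\lesssim1.
$$

Thus $m(z)=c'\sum_T\sum_\pm m_T(\pm z)$ satisfies (i) and (ii) for a small $c'=c'(d)$.

Let $\chi_T$ be a smooth cutoff equal to one on $T(\ell)$ and supported in $T(2\ell)$, with $|\nabla^j\chi_T|\lesssim\ell^{-j}$. Define $\tilde m$ like $m$, with $(1-\chi_T)m_T$ in place of $m_T$. Since $\chi_Tm_T$ vanishes at every $\pm z_i$, we have $\tilde m(z_i)=m(z_i)$.

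On $Z_1\setminus T(\ell)$, the derivatives up to order $M$ of each bump used for $T$ are $O(n^M(n\ell)^{-2J})$. There are $O(n^d)$ bumps in total, $n\le N$, and $n\ell\ge N^{1/(2d)}$. So (iii) holds when $J$ is large. ∎

*Proof of Lemma 3.3.* Take $\kappa=c_0/400$, and put $\phi=Rf$. By Lemma 3.2(b), for every fixed $j$,

$$
\|\phi\|_2^2\asymp K^{1-d}\|f\|_2^2,\qquad\|\partial_b^j\phi\|_2\lesssim K^j\|\phi\|_2,\qquad\|K^{-d-1}|\partial_b|^{d+1}\phi-\phi\|_2=o(\|\phi\|_2).\tag{A.3}
$$

By Lemma A.2(ii), the set $Z_1\cap\{m<c_0\}$ satisfies the hypothesis of Lemma 3.2(c) with $\epsilon=O(\epsilon_0)$. For small $\epsilon_0$, this gives

$$
\int m\phi^2\ge\frac{c_0}2\|\phi\|_2^2.\tag{A.4}
$$

We now modify $\phi$ so that its product with $m$ satisfies the hypotheses of Lemma 2.1.

**Degree in $\theta$.** Let $\mathcal P$ be the projection onto spherical harmonics of degree at most $L$, acting in the angular variable. It commutes with $R$ and with the Fourier transform. Since $f$ is supported in $\kappa B$, its angular gradient is at most $\kappa|\nabla f|$. Hence

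$$
\|f-\mathcal Pf\|_2\le\kappa L^{-1}\|\nabla f\|_2\le(100\kappa+o(1))\|f\|_2.
$$

The projection acts separately on each frequency sphere. So Lemma 3.2(b) transfers this bound to $\|\phi-\mathcal P\phi\|_2\le(100\kappa+o(1))\|\phi\|_2$.

**Moments in $b$.** With $y=\sin^2(\pi\sigma/(2K))$, define

$$
\hat\nu(\sigma)=\sum_{j=2L}^{4L}\binom{4L}jy^j(1-y)^{4L-j}.
$$

This is the Fourier transform of an even signed measure $\nu$ supported in $|b|\le4\pi L/K<1/4$. Its moments of order less than $4L$ vanish. Moreover $0\le\hat\nu\le1$, and Markov's inequality for the binomial distribution gives $1-\hat\nu\le2(1-y)$. Thus $\hat\nu=1-o(1)$ when $\big||\sigma|-K\big|\le K^{3/4}$.

Put $\Phi=\nu*\mathcal P\phi$, with convolution in $b$. It is smooth, even and supported in $Z_{1/2}$, and

$$
\|\Phi-\phi\|_2\le(100\kappa+o(1))\|\phi\|_2,\qquad\|\partial_b^j\Phi\|_2\lesssim K^j\|\phi\|_2.
$$

**The test function.** The product $W=m\Phi$ has degree at most $2L$ in $\theta$, and its moments in $b$ vanish up to order $2L$. Let $h=-K^{-2}h_W$. By (2.1), (A.3) and (A.4),

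$$
\langle f,h\rangle=c_dK^{-2}\langle|\partial_b|^{d+1}\phi,m\Phi\rangle\ge c_dK^{d-1}\Big(\frac{c_0}2-100\kappa-o(1)\Big)\|\phi\|_2^2\gtrsim\|f\|_2^2.
$$

Bernstein's inequality gives $|\partial_b^jm|\lesssim K^j$ on $Z_1$, so $\|\partial_b^jW\|_2\lesssim K^j\|\phi\|_2$. By interpolation,

$$
\|h\|_{\dot H^t}\lesssim K^{\gamma+t-2}\|\phi\|_2\asymp K^t\|f\|_2.
$$

Finally, Lemmas 2.1 and A.2(iii) give

$$
\langle g,h\rangle=-K^{-2}\sum_{i\ge1}a_i(\tilde m\Phi)(z_i).
$$

Sobolev embedding gives $\|\Phi\|_{C^M}\lesssim K^{M+d}\|f\|_2$. By Lemma A.1,

$$
|\langle g,h\rangle|\lesssim N^{-2M}K^{M+d}\|f\|_2\|g\|_{L_2(B)}.
$$

Since $K\le N$ and $M=2d+4$, the last assertion follows. ∎

### A.3 Proof of Lemma 3.4

Fix $\psi\in C_c^\infty(B)$ with integral one and vanishing moments of orders $1,\dots,d+1$. For $F\in L_2(\mathbb R^d)$, put $g=F*K^d\psi(K\cdot)$ and $\omega_{2r}(F,t)=\sup_{|y|\le t}\|\Delta_y^{2r}F\|_2$. Averaging Plancherel's identity over $|y|\le t$ gives $\int_{|\xi|\ge1/t}|\hat F|^2\lesssim\omega_{2r}(F,t)^2$. Therefore

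$$
\|F-g\|_2+K^{-\gamma}\|g\|_{\dot H^\gamma}\lesssim\|\min\{1,|\xi|/K\}^\gamma\hat F\|_2\lesssim\sum_{i\ge0}2^{-i\gamma}\omega_{2r}(F,2^i/K).\tag{A.5}
$$

We use the Leibniz rule

$$
\Delta_y^{2r}(\chi f)(x)=\sum_{j=0}^{2r}\binom{2r}j\Delta_y^jf(x)\,\Delta_y^{2r-j}\chi(x+jy).
$$

Take $\chi=\chi_G$ and $|y|\le t\le\ell/(2r)$. The terms with $j<r$ have $L_2$ norm $O((t/\ell)^r)$. The others are bounded by translates of $|\Delta_y^rf|$ restricted to $\Omega\cap G(2\ell)$. By Hölder's inequality,

$$
\omega_{2r}(\chi_Gf,t)\lesssim\omega^*(f,t)\|t^{s(\cdot)}\|_{L_u(\Omega\cap G(2\ell))}+(t/\ell)^\tau.
$$

For $t>\ell/(2r)$, the last term alone is an upper bound up to a constant.

For $t=2^i/K\le1$, we have $t^{s(x)}\le2^{i\tau}(K^{-s(x)}+K^{-\tau})$. Insert these estimates into (A.5), and use (S2) and $\tau<\gamma$. This proves the first assertion.

With $\chi=1-\chi_0$, the same Leibniz rule shows that $(1-\chi_0)f$ is bounded in $B^\tau_{2,\infty}(\Omega)$. Every function in this space extends to a compactly supported function in $B^\tau_{2,\infty}(\mathbb R^d)$ with comparable norm (DeVore and Sharpley, 1993). Applying (A.5) to the extension with $K=N^{1/d}$ gives $g_0$. ∎

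### A.4 Proof of Lemma 3.5

By treating the positive and negative parts separately, we may assume $F\ge0$. Partition $Z_{t_0}$ into pieces of diameter at most $1/K$ and measure $\asymp K^{-d}$. At most $O(K^d|Y(1/K)|)$ pieces meet $Y$.

For each piece $I$ with $a_I=\int_IF>0$, independently draw $z$ with density $F\mathbf 1_I/a_I$. Let $\bar z\in\mathbb R^{d+1}$ be its mean. The formula for $\eta_z$ makes sense for all $z\in\mathbb R^{d+1}$. With the standard basis $(\mathbf e_j)$, put

$$
X_I=\eta_z-K\sum_{j=1}^{d+1}(z-\bar z)_j\big(\eta_{\bar z+\mathbf e_j/K}-\eta_{\bar z}\big).
$$

This network has $d+3$ neurons, and $a_I\mathbb EX_I=\int_IF\eta_z\,dz$.

On $t_0B$ we have $|X_I-\eta_{\bar z}|\lesssim1/K$. The difference vanishes wherever these neurons are all active or all inactive, hence outside a slab of width $O(1/K)$. So $X_I$ has variance $O(K^{-3})$ in $L_2(t_0B)$.

By the Cauchy–Schwarz inequality, $a_I^2\lesssim K^{-d}\|F\|_{L_2(I)}^2$. The variance of $\sum_Ia_IX_I$ is therefore $O(K^{-d-3}\|F\|_2^2)=O(K^{-2\gamma}\|F\|_2^2)$. ∎
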